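\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\bar X}
\newcommand{\Xt}{\widetilde X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{RICCATI INEQUALITY APPROACH TO MINIMUM ENTROPY LINEAR QUADRATIC MEAN FIELD CONTROL}
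\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic mean-field control with additive noise when the terminal cost is the differential entropy of a linear output, blurred by a Gaussian of variance $\eps\ge0$. This cost is concave in the law, and we assume no relation between the control and noise matrices. For a Gaussian initial state, we show that the problem is governed by a convex program in which the Riccati equation is relaxed to an inequality. For fixed $\eps>0$ and bounded data, this program gives the value up to $O(\sqrt{p\log p})$, where $p$ is the dimension of the output. For every $\eps\ge0$, it gives exactly the limiting cost per agent of a large team that minimizes its joint entropy. For $\eps>0$, three properties are equivalent: this limit equals the mean-field value; one linear feedback is optimal for teams of all sizes; the reproducing kernel of a self-consistent closed loop, weighted by the price of entropy, is dominated at all times by the covariance of the noise still to come. For the mean-field problem alone, this domination is sufficient for a linear feedback to be optimal, and necessary up to a factor $e$.
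\end{abstract}

\section{INTRODUCTION}

\paragraph{Context.} We consider the linear-quadratic (LQ) mean-field control (MFC) problem of minimizing
\begin{equation}\label{eq:J}
J(V)=\frac12\bE\Big[\int_0^T\big(|\Xt|_M^2+|\Xb|_{\bar M}^2+|V|_N^2\big)dt+|\Xt_T|_{M_T}^2+|\Xb_T|_{\bar M_T}^2\Big]+\theta\,h\big(CX_T+\sqrt\eps\,\gamma\big)
\end{equation}
over adapted controls $V$, subject to
\begin{equation}\label{eq:X}
dX=(FX+\bar F\Xb+GV)\,dt+\eta\,dw,\qquad \Xb=\bE X,\quad \Xt=X-\Xb .
\end{equation}
Here $h$ is the differential entropy, $CX_T\in\R^p$ is an output, $\gamma$ is an independent standard Gaussian vector, and $\eps\ge0$ is the resolution at which the entropy is measured.

\citet{AB} attached a reproducing kernel to the quadratic part of \eqref{eq:J}. One of their aims was to reach terminal costs of entropy type, which Riccati equations do not cover. For deterministic dynamics they wrote the first-order condition for such costs in terms of the kernel. This leaves open what the value is, and whether the optimal control is still linear.

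For $\theta<0$, the sign of a Kullback--Leibler penalty, and a Gaussian initial state, the maximal entropy property of Gaussians brings the problem back to covariances. We treat $\theta>0$, where the planner pays to concentrate the population. The terminal cost is then concave in the law, and the first-order condition does not identify the minimizer. Indeed, entropy can be lowered by contracting the population, but also by splitting it into many small clusters.

\paragraph{Related work.} Minimum entropy criteria appear in control engineering \citep{Wang}. The associated coupling $-\log\mu$ gives a standard model of aggregation in mean-field games, whose Gaussian solutions were studied by \citet{Gueant}. When $\eta\eta^*$ is proportional to $GN^{-1}G^*$, the control energy is a relative entropy \citep{Lehec}, and the optimality of Gaussians belongs to the theory of Gaussian kernels \citep{Lieb}. Without this proportionality, the Hopf--Cole transform no longer linearizes the problem \citep{TH}. Steering to a prescribed law in that case is studied by \citet{CGP} for Gaussians and by \citet{Bondar} for other densities.

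Quantization can beat linear control in the example of \citet{Wit}; see also \citet{MS}. \citet{GS} applied the dirty-paper codes of \citet{Costa} to its vector version. When $\eta=0$, our problem has a single stage. It is then a version of Witsenhausen's problem with a logarithmic loss, and its large-team limit is within reach of the arguments of \citet{GP} and \citet{Costa}. Our subject is the dynamic case, where the noise keeps arriving while the control acts, in other directions and at other rates.

Several ingredients come from elsewhere. Our choice of codewords is a variant of the Poisson representation of \citet{LiEG}. Our lower bound starts from de Bruijn's identity \citep[see][]{DCT}. The sufficiency of our kernel criterion is close to the entropy bound for martingale embeddings of \citet{EMZ}. A different log-determinant program describes LQ control with minimal directed information \citep{Tanaka}. Finally, our functional resembles that of \citet{CS} for spherical spin glasses, although we use no result from that theory.

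\paragraph{Contributions.} Let the initial state be Gaussian. The best linear feedback is found by minimizing an explicit functional over the solutions of a Riccati equation. We prove that minimizing the same functional over the solutions of the Riccati \emph{inequality}, which is a convex problem, bounds the cost of every nonlinear control from below. For $\eps>0$ and bounded data, this bound is attained up to $O(\sqrt{p\log p})$, whereas the natural scale of the value is $p$. For every $\eps\ge0$, it is the exact limit of the cost per agent when $k$ copies of the system minimize their joint entropy (Theorem~\ref{thm:main}).

For $\eps>0$, we then determine exactly when this limit equals the mean-field value. This happens if and only if one linear feedback is optimal for all $k$, and if and only if a closed-loop kernel satisfies a matrix inequality (Theorem~\ref{thm:crit}). For the mean-field problem alone, the same inequality is sufficient for linear optimality, and necessary up to a factor $e$ (Theorem~\ref{thm:e}). In words:
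\begin{center}
\emph{Linear feedback minimizes entropy as long as what the control can still do\\ is dominated by what the noise will still do.}
\end{center}
When the criterion fails, we do not compute the exact value in a fixed dimension. For a given non-Gaussian initial law we obtain only two-sided bounds.

Section~\ref{sec:problem} states the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:crit} establishes the kernel criterion. Section~\ref{sec:ext} derives a sharp entropy inequality valid for general initial laws. Scalar outputs are worked out in the Appendix.

\section{LQ MFC PROBLEMS WITH AN ENTROPIC TERMINAL COST}\label{sec:problem}

\subsection{PRELIMINARIES}

We write $A^*$ for the transpose, $|x|_A^2=Ax\cdot x$, and $\preceq$ for the order on symmetric matrices. The density of $\cN(0,A)$ is $\phi_A$. In a relative entropy $\KL$, a random vector stands for its law.

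Let $Y$ be a square integrable random vector in $\R^p$. Its entropy $h(Y)$ lies in $[-\infty,\infty)$, and equals $-\infty$ if $Y$ has no density. For every $B\succ0$,
\begin{equation}\label{eq:hKL}
h(Y)=\tfrac12\log\det(2\pi B)+\tfrac12\bE|Y|^2_{B^{-1}}-\KL(Y\,|\,\cN(0,B)).
\end{equation}
Set $h_\eps(Y)=h(Y+\sqrt\eps\gamma)$. This is a nondecreasing function of $\eps\ge0$. It is right-continuous by \eqref{eq:hKL} and the lower semicontinuity of $\KL$. For $\eps>0$, the quantity $h_\eps(Y)-\frac p2\log(2\pi e\eps)$ is the mutual information between $Y$ and $Y+\sqrt\eps\gamma$, which is nonincreasing in $\eps$. Hence
\begin{equation}\label{eq:hcont}
0\le h_{\eps+\delta}(Y)-h_\eps(Y)\le \frac{p\,\delta}{2\eps},\qquad \eps,\delta>0 .
\end{equation}

\subsection{THE CONTROL PROBLEM AND ITS KERNEL}

From now on $\theta>0$. The coefficients of \eqref{eq:J}--\eqref{eq:X} are deterministic, measurable and bounded. The weights $M,\bar M,M_T,\bar M_T$ are positive semidefinite, and $N$ is uniformly positive definite. The process $w$ is a Wiener process for a filtration $(\cF_t)$, and $X_0$ is square integrable and $\cF_0$-measurable. Controls are progressively measurable and square integrable. The vector $\gamma$ is independent of $\cF_T$.

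As in \citet[Sections 2.4 and 5.3]{AB}, the quadratic cost splits into a part for $\Xb$ and a part for $\Xt$. The entropy is translation invariant, so it does not affect the first part. For the second, let $P$ solve
\[
\dot P+PF+F^*P-PGN^{-1}G^*P+M=0,\qquad P(T)=M_T,
\]
and let $\Psi$ be the transition matrix of $F-GN^{-1}G^*P$. Define
\begin{gather*}
v=N^{1/2}\big(V-\bE V+N^{-1}G^*P\Xt\big),\qquad Y_t=C\Psi(T,t)\Xt_t,\\
g(t)=C\Psi(T,t)G(t)N(t)^{-1/2},\qquad \sigma(t)=C\Psi(T,t)\eta(t).
\end{gather*}
By It\^o's formula, the quadratic cost of $\Xt$ equals its minimum plus $\frac12\bE\int_0^T|v|^2dt$. Moreover $Y_T=C\Xt_T$ and
\begin{equation}\label{eq:Y}
dY_t=g(t)v_t\,dt+\sigma(t)\,dw_t,\qquad \bE Y_0=0,\quad S:=\Cov Y_0 .
\end{equation}
Every centered $v$ arises in this way. Therefore $\inf J$ is the value of the LQ problem without entropy, plus
\begin{equation}\label{eq:V}
\cV:=\inf_v\cJ(v),\qquad \cJ(v):=\frac12\bE\int_0^T|v_t|^2dt+\theta\,h_\eps(Y_T).
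\end{equation}
We have dropped the constraint $\bE v=0$, since centering a control does not increase $\cJ$. We work with \eqref{eq:Y}--\eqref{eq:V} for arbitrary bounded measurable $g$ and $\sigma$, and any $S\succeq0$. Set
\[
K(t):=\int_t^Tgg^*ds,\qquad D(t):=\sigma(t)\sigma(t)^*-\theta\,g(t)g(t)^* .
\]
The matrix $K(t)$ is the kernel $K^1(T,T)$ of \citet[Section 4.1]{AB} for the deviation $\Xt$, with initial time $t$, seen through the output map $C$. The matrix $D(t)$ has no sign in general.

The \emph{team of $k$ agents} consists of $k$ copies of \eqref{eq:Y} with independent initial states and noises. The controls may depend on all of them. The cost is the total energy plus $\theta h_\eps(Y^1_T,\dots,Y^k_T)$. This is again a problem of the form \eqref{eq:V}, in dimension $kp$ and with block diagonal data. We call its value $\cV_k$, so that $\cV_1=\cV$.

\subsection{THE RICCATI INEQUALITY}

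Let $\cA$ be the set of functions $R$ on $[0,T]$, with values in the positive definite $p\times p$ matrices, such that
\begin{equation}\label{eq:adm}
t\mapsto R(t)-\theta K(t)\quad\text{is nonincreasing.}
\end{equation}
Jumps are allowed, including at $t=0$. If $Q=R^{-1}$ is absolutely continuous, \eqref{eq:adm} is the Riccati inequality
\[
\dot Q-\theta\,Qgg^*Q\succeq0 .
\]
Equality corresponds to $R=B+\theta K$ with a constant matrix $B$. We define
\begin{equation}\label{eq:C}
\cC(R):=\frac\theta2\Big[\log\det(2\pi R(0))+\tr(R(0)^{-1}S)+\int_0^T\tr(R^{-1}D)\,dt+\eps\tr R(T)^{-1}\Big]
\end{equation}
and $\cR:=\inf_{R\in\cA}\cC(R)$.

\begin{prop}\label{prop:convex}
In the variable $Q=R^{-1}$, the set $\cA$ and the function $\cC$ are convex. If $g$, $\sigma$ and $S$ are block diagonal, then $\cR$ is the sum of the values of the blocks.
\end{prop}

\begin{proof}
The function $\cC$ is $-\frac\theta2\log\det Q(0)$ plus an affine function of $Q$. Condition \eqref{eq:adm} says that $Q(s)\preceq(Q(t)^{-1}+A)^{-1}$ for $s<t$, where $A=\theta(K(s)-K(t))\succeq0$. The right-hand side is concave in $Q(t)$, because
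\[
|x|^2_{(Q^{-1}+A)^{-1}}=\min_u\big(|u|^2+|x-A^{1/2}u|_Q^2\big).
\]
For block diagonal data, $\cA$ and $\cC$ are invariant under conjugation by the matrices $\mathrm{diag}(\pm I,\dots,\pm I)$. Averaging $Q$ over these conjugations makes it block diagonal without increasing $\cC$. On block diagonal functions the problem splits.
\end{proof}

\subsection{SOLUTION OF THE CONTROL PROBLEM}

Let $\|g\|_\infty$ be the supremum of the operator norm of $g$. For $\eps>0$, put
\[
\tau:=\tr S+\int_0^T\tr(\sigma\sigma^*)dt,\qquad
\Lambda:=2+\Big(1+\frac{2\theta T\|g\|_\infty^2}{\eps}\Big)\Big(p+\frac\tau\eps\Big).
\]

\begin{thm}\label{thm:main}
The values of problem \eqref{eq:Y}--\eqref{eq:V} satisfy the following.
\begin{enumerate}
\item[(a)] For every $\eps\ge0$, we have $\cV\ge\cR-\theta\KL(Y_0\,|\,\cN(0,S))$. In particular $\cV\ge\cR$ if $Y_0$ is Gaussian.
\item[(b)] For every $\eps>0$, the number $\cR$ is finite and $\cV\le\cR+7\theta\sqrt{\Lambda\log\Lambda}$.
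\item[(c)] If $Y_0$ is Gaussian, possibly degenerate, then for every $\eps\ge0$,
\[
\lim_{k\to\infty}\frac{\cV_k}{k}=\inf_{k\ge1}\frac{\cV_k}{k}=\cR\in[-\infty,\infty).
\]
\end{enumerate}
\end{thm}

If $\theta$, $T$, $1/\eps$ and the operator norms of $g,\sigma,S$ stay bounded, then $\Lambda=O(p)$. For Gaussian $Y_0$, parts (a) and (b) then give $\cV=\cR+O(\sqrt{p\log p})$, with no product structure required.

\begin{remark}[Interaction through the empirical mean]
Let $\eps>0$ and let the initial states be i.i.d.\ Gaussian. Suppose that $\Xb$ is replaced by the empirical mean of the $k$ agents in \eqref{eq:J}--\eqref{eq:X}. An orthogonal change of variables in the index of the agents preserves the joint entropy. It produces $k-1$ copies of the system for $\Xt$, and one system with coefficients $F+\bar F,\bar M,\bar M_T$. By (a), (b) and Proposition~\ref{prop:convex}, the cost per agent due to the entropy still tends to $\cR$.
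\end{remark}

\section{PROOF OF THEOREM \ref{thm:main}}\label{sec:proof}

\subsection{COMPLETION OF SQUARE ALONG A SMOOTHED FLOW}

Formally differentiating $h(Y_t)$ and completing the square leaves a Fisher information weighted by $D$, which has no sign. We remove this term by adding to $Y_t$ an independent Gaussian vector whose covariance varies in time.

\begin{prop}\label{prop:square}
Let $L$ be a bounded measurable matrix function. Let $Z$ be Lipschitz and positive definite on $[0,T]$, with
\begin{equation}\label{eq:Z}
\dot Z=-D-gLZ-ZL^*g^* .
\end{equation}
Take any square integrable $Y_0$ and any control $v$. Set $\zeta_t=Z(t)^{1/2}\gamma$ and $U_t=Y_t+\zeta_t$. Let $\rho_t$ be the density of $U_t$, and define
\[
\beta_t:=-\nabla\log\rho_t(U_t),\qquad \Delta_t:=v_t-L\zeta_t+\theta g^*\beta_t .
\]
Then
\begin{equation}\label{eq:square}
\frac12\bE\int_0^T|v|^2dt+\theta h(U_T)=\theta h(U_0)-\frac12\int_0^T\tr(LZL^*)dt+\frac12\bE\int_0^T|\Delta|^2dt .
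\end{equation}
Moreover, for $f(y)=e^{\mathrm iz\cdot y}$ and for $f(y)=|y|^2$, the function $\bE f(U_t)$ is absolutely continuous, and
\begin{equation}\label{eq:heat}
\frac{d}{dt}\bE f(U_t)=-\frac\theta2\bE\tr\big(gg^*\nabla^2f(U_t)\big)+\bE\big[g\Delta_t\cdot\nabla f(U_t)\big].
\end{equation}
\end{prop}

\begin{proof}
We have $\rho_t(y)=\bE\phi_{Z(t)}(y-Y_t)$. Differentiating in $y$ gives
\begin{equation}\label{eq:tweedie}
Z\beta_t=\bE[\zeta_t\,|\,U_t].
\end{equation}
We first record some bounds, with constants $c$ independent of $t$. We have $\rho_t\le c$, and Jensen's inequality gives $-\log\rho_t(y)\le c(1+|y|^2)$. Next,
\[
\bE\big[\exp(\tfrac12|\zeta_t|^2_{Z^{-1}})\,\big|\,U_t=y\big]=\phi_Z(0)/\rho_t(y).
\]
With \eqref{eq:tweedie} and Jensen's inequality, this yields $|\nabla\log\rho_t(y)|\le c(1+|y|)$. Finally, for a small $\alpha>0$, H\"older's inequality and the bound on $\bE|U_t|^2$ give $\bE|\log\rho_t(U_t)|^2\le c\int\rho_t^{1-\alpha}\le c'$.

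Put $A=\sigma\sigma^*+\dot Z=\theta gg^*-gLZ-ZL^*g^*$. By It\^o's formula, $t\mapsto\rho_t(y)$ is absolutely continuous, with
\[
\partial_t\rho_t(y)=\bE\Big[\tfrac12\tr\big(A\nabla^2\phi_Z(y-Y_t)\big)-gv_t\cdot\nabla\phi_Z(y-Y_t)\Big].
\]
It follows that
\[
\int|\partial_t\rho_t|(1+|\log\rho_t|)\,dy\le c\,\bE\big[(1+|\gamma|^2+|v_t||\gamma|)(1+|\log\rho_t(U_t)|)\big].
\]
This is integrable in $t$, by the Cauchy--Schwarz inequality and the independence of $v_t$ and $\gamma$. By Fubini's theorem, $h(U_t)$ is absolutely continuous with derivative $-\int\partial_t\rho_t\log\rho_t\,dy$.

We integrate by parts in $y$ for fixed $(Y_t,v_t)$, which the growth bounds allow. Using \eqref{eq:tweedie} twice, we get
\[
\frac{d}{dt}h(U_t)=\bE\big[\tfrac12A\beta_t\cdot\beta_t+gv_t\cdot\beta_t\big]
=\bE\big[\tfrac\theta2|g^*\beta_t|^2+(v_t-L\zeta_t)\cdot g^*\beta_t\big].
\]
Hence $\theta\frac{d}{dt}h(U_t)=\frac12\bE|\Delta_t|^2-\frac12\bE|v_t-L\zeta_t|^2$. By independence, $\bE|v_t-L\zeta_t|^2=\bE|v_t|^2+\tr(LZL^*)$. This proves \eqref{eq:square}.

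For the two functions $f$, It\^o's formula gives $\frac{d}{dt}\bE f(U_t)=\bE[\frac12\tr(A\nabla^2f)+gv_t\cdot\nabla f]$, the derivatives being evaluated at $U_t$. Substitute $v_t=\Delta_t+L\zeta_t-\theta g^*\beta_t$. Integration by parts gives
\[
\bE[gL\zeta_t\cdot\nabla f]=\bE\tr(gLZ\nabla^2f),\qquad \bE[gg^*\beta_t\cdot\nabla f]=\bE\tr(gg^*\nabla^2f),
\]
and \eqref{eq:heat} follows.
\end{proof}

\subsection{CHOICE OF THE SMOOTHING}

The right covariance $Z$ is the multiplier of the constraint \eqref{eq:adm}. We construct it on a grid. For $\ell\ge1$, let $t_j=jT/\ell$, and let $\cA_\ell\subset\cA$ consist of the functions
\[
R(t)=\theta K(t)+B+\sum_{0\le j<\ell,\ t_j\ge t}\Pi_j,\qquad B\succ0,\quad\Pi_j\succeq0 .
\]
Thus $R(T)=B$ and $R(t_j)-R(t_j+)=\Pi_j$. Between jumps, $\frac{d}{dt}\log\det R=-\theta\tr(R^{-1}gg^*)$. So on $\cA_\ell$,
\begin{equation}\label{eq:C2}
\cC(R)=\frac\theta2\big[\log\det(2\pi B)+\eps\tr B^{-1}+I(R)\big],
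\end{equation}
where
\[
I(R):=\tr(R(0)^{-1}S)+\int_0^T\tr(R^{-1}\sigma\sigma^*)dt+\sum_{j<\ell}\log\frac{\det R(t_j)}{\det R(t_j+)}\ \ge0 .
\]
We also define
\begin{equation}\label{eq:Gamma}
\Gamma(t):=R(0)^{-1}-R(0)^{-1}SR(0)^{-1}-\int_0^tR^{-1}DR^{-1}ds .
\end{equation}
By \eqref{eq:C}, the gradient of $\frac2\theta\cC$ is $\Gamma(t_j)$ with respect to $\Pi_j$, and $\Gamma(T)-\eps B^{-2}$ with respect to $B$. Every minimizer of $\cC$ on $\cA_\ell$ is therefore \emph{stationary}, meaning that
\begin{equation}\label{eq:KKT}
\Gamma(t_j)\succeq0\ \text{ and }\ \Gamma(t_j)\Pi_j=0\quad(0\le j<\ell),\qquad \Gamma(T)=\eps B^{-2}.
\end{equation}

\begin{prop}\label{prop:grid}
Let $\eps>0$. Then $\cR$ is finite, and $\cC$ has a minimizer $R_\ell$ on $\cA_\ell$. The functions $R_\ell$ and $R_\ell^{-1}$ are bounded uniformly in $\ell$, and
\begin{equation}\label{eq:grid}
I(R_\ell)\le\Lambda,\qquad \cR\le\cC(R_\ell)\le\cR+\frac{\theta\Lambda}{2\ell}.
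\end{equation}
\end{prop}

\begin{proof}
The function $R^\circ=\theta K+\eps I$ satisfies $I(R^\circ)\le\tau/\eps$. Let $R\in\cA_\ell$ satisfy $\cC(R)\le\cC(R^\circ)$, and let $x_1,\dots,x_p$ be the eigenvalues of $\eps B^{-1}$. By \eqref{eq:C2},
\[
\sum_i(x_i-1-\log x_i)+I(R)\le\tau/\eps .
\]
Since $x-1-\log x\ge\max(0,x/2-1)$, we obtain
\begin{equation}\label{eq:apriori}
I(R)\le\tau/\eps,\qquad \eps\tr B^{-1}\le2(p+\tau/\eps).
\end{equation}
As $R\succeq B$, this bounds $R^{-1}$. Formula \eqref{eq:C} then bounds $\det R(0)$, hence $R$. None of these bounds depends on $\ell$, and a minimizer exists by compactness.

Now take any $R\in\cA$. Define $R'\in\cA_\ell$ by $R'(0)=R(0)$ and
\[
R'(t)=\theta K(t)+R(t_j)-\theta K(t_j)\quad\text{on }(t_j,t_{j+1}].
\]
On this interval, $R(t_{j+1})\preceq R\preceq R'\preceq R(t_j)$. Only the term of \eqref{eq:C} containing $gg^*$ can increase, so
\[
\frac2\theta\big(\cC(R')-\cC(R)\big)\le\frac{\theta T\|g\|^2_\infty}{\ell}\sum_{j<\ell}\tr\big(R(t_{j+1})^{-1}-R(t_j)^{-1}\big)\le\frac{\theta T\|g\|_\infty^2}{\ell}\tr R(T)^{-1}.
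\]
Consequently $\cC(R_\ell)\to\cR$, which is finite by the uniform bounds. Apply the last estimate to $R=R_m$, use \eqref{eq:apriori}, and let $m\to\infty$. This gives \eqref{eq:grid}.
\end{proof}

\begin{prop}\label{prop:dual}
Let $\eps\ge0$, and let $R\in\cA_\ell$ be stationary. Set $L=\theta g^*R^{-1}$, and let $H\succ0$ solve $\dot H=-gLH-HL^*g^*$ with $H(T)=I$. Suppose that $\delta>0$ is such that
\[
Z:=R\Gamma R+\delta H\succ0\quad\text{on }[0,T].
\]
Then Proposition~\ref{prop:square} applies to $(L,Z)$, and $Z(0)=R(0)-S+\delta H(0)$. For every control and every square integrable $Y_0$, whatever its covariance,
\begin{multline}\label{eq:dual}
\frac12\bE\int_0^T|v|^2dt+\theta h_{\eps+\delta}(Y_T)=\cC(R)+\theta\Big[h(U_0)-\frac12\log\det(2\pi eR(0))\Big]\\
-\frac\delta2\int_0^T\tr(LHL^*)dt+\frac12\bE\int_0^T|\Delta|^2dt .
\end{multline}
\end{prop}

\begin{proof}
Since $\Gamma(t_j)\Pi_j=0$, the functions $Z^0=R\Gamma R$ and $\tr(R\Gamma)$ have no jumps, so they are Lipschitz. Between grid points, $\dot R=-\theta gg^*$ and $\dot\Gamma=-R^{-1}DR^{-1}$. Hence $Z^0$ solves \eqref{eq:Z}, and so does $Z$. The boundary values are $Z^0(0)=R(0)-S$ and $Z^0(T)=\eps I$. Furthermore
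\[
\frac{d}{dt}\tr(R\Gamma)=-\theta\tr(gg^*\Gamma)-\tr(R^{-1}D)=-\frac1\theta\tr(LZ^0L^*)-\tr(R^{-1}D).
\]
Integrating, we find
\begin{align*}
-\frac12\int_0^T\tr(LZ^0L^*)dt&=\frac\theta2\Big[\eps\tr B^{-1}-p+\tr(R(0)^{-1}S)+\int_0^T\tr(R^{-1}D)dt\Big]\\
&=\cC(R)-\frac\theta2\log\det(2\pi eR(0)).
\end{align*}
Inserting this into \eqref{eq:square} gives \eqref{eq:dual}.
\end{proof}

\subsection{THE LOWER BOUND}\label{sec:lower}

Let $\eps>0$ and take $R=R_\ell$. By Proposition~\ref{prop:grid}, the functions $L$, $H$, $H^{-1}$ and $\dot\Gamma$ are bounded uniformly in $\ell$. Since $\Gamma\succeq0$ on the grid, we have $R\Gamma R\succeq-(c/\ell)I$ on $[0,T]$. So Proposition~\ref{prop:dual} applies with $\delta=c'/\ell$, where $c'$ does not depend on $\ell$.

The vector $U_0$ is centered, with covariance $S+Z(0)=R_\ell(0)+O(1/\ell)$. Combining \eqref{eq:dual} with \eqref{eq:hKL}, \eqref{eq:hcont} and \eqref{eq:grid}, we obtain
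\begin{equation}\label{eq:deficit}
\cJ(v)=\cR-\theta\KL\big(U_0\,|\,\cN(0,S+Z(0))\big)+\frac12\bE\int_0^T|\Delta|^2dt+O(1/\ell),
\end{equation}
where the error is uniform in $v$. By data processing, the relative entropy is at most $\KL(Y_0\,|\,\cN(0,S))$. Letting $\ell\to\infty$ proves (a) for $\eps>0$.

Both $\cJ(v)$ and $\cC(R)$ decrease to their values at $\eps=0$ as $\eps\downarrow0$. The same is then true of $\cV$ and $\cR$, which proves (a) for $\eps=0$.

\subsection{FEEDBACK ON A QUANTIZATION ERROR}

We now prove (b). Each jump of $R$ will be realized by a quantization.

We start with an estimate. If $f_1,f_2,\dots$ are i.i.d.\ nonnegative random variables and $z=\bE e^{-f_1}$, then
\begin{equation}\label{eq:code}
\bE\min_{i\ge1}(\log i+f_i)\le\log(2/z).
\end{equation}
Indeed, the variable $m=\min_i ie^{f_i}$ satisfies, for $u>0$,
\[
\bP(m>u)=\prod_{i\ge1}\big(1-\bP(ue^{-f_1}\ge i)\big)\le\exp\big(-\bE\lfloor ue^{-f_1}\rfloor\big)\le e^{1-uz}.
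\]
Hence $\bE m\le\int_0^\infty\min(1,e^{1-uz})du=2/z$, and \eqref{eq:code} follows from Jensen's inequality.

Let $R=R_\ell$. For each $j<\ell$, draw a codebook $(a^j_i)_{i\ge1}$ of i.i.d.\ vectors of law $\cN(0,\Pi_j)$. The codebooks are independent of each other and of $(Y_0,w,\gamma)$. We define a residual $r$ and a control $v$ recursively, starting from $r_0=Y_0$.
\begin{itemize}
\item At time $t_j$, let $i_j$ be the first minimizer of $\log i+\frac12|r_{t_j}-a^j_i|^2_{R(t_j+)^{-1}}$, and set $r_{t_j+}=r_{t_j}-a^j_{i_j}$.
\item On $(t_j,t_{j+1}]$, set $v=-\theta g^*R^{-1}r$ and $dr=gv\,dt+\sigma\,dw$.
\end{itemize}
Then $Y_T=r_T+\sum_ja^j_{i_j}$. Between grid points, It\^o's formula gives
\[
\frac{d}{dt}\,\frac12\bE|r|^2_{R^{-1}}=-\frac1{2\theta}\bE|v|^2+\frac12\tr(R^{-1}\sigma\sigma^*).
\]
At $t_j$, the residual $r_{t_j}$ is independent of the $j$-th codebook, and $\bE\phi_{R(t_j+)}(x-a^j_1)=\phi_{R(t_j)}(x)$ for all $x$. Applying \eqref{eq:code} conditionally on $r_{t_j}$ yields
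\[
\bE\Big[\log i_j+\frac12|r_{t_j+}|^2_{R(t_j+)^{-1}}\Big]\le\frac12\bE|r_{t_j}|^2_{R(t_j)^{-1}}+\frac12\log\frac{\det R(t_j)}{\det R(t_j+)}+\log2 .
\]
In particular $r$ stays square integrable. Adding these relations gives
\begin{equation}\label{eq:sum}
\bE\Big[\frac1{2\theta}\int_0^T|v|^2dt+\sum_j\log i_j+\frac12|r_T|^2_{B^{-1}}\Big]\le\frac12I(R)+\ell\log2 .
\end{equation}
By Fubini's theorem, \eqref{eq:sum} holds for some deterministic choice of the codebooks, which we now fix. Then $v$ is an admissible control, adapted to $Y_0$ and $w$.

Let $\nu$ be the probability on the positive integers proportional to $i^{-1-1/\Lambda}$. Its normalizing sum is at most $1+\Lambda$. Consider the probability density
\[
q(y)=\sum_{m_0,\dots,m_{\ell-1}\ge1}\Big(\prod_j\nu(m_j)\Big)\,\phi_B\Big(y-\sum_ja^j_{m_j}\Big).
\]
Gibbs' inequality gives $h_\eps(Y_T)\le-\bE\log q(Y_T+\sqrt\eps\gamma)$. Keeping only the term $m_j=i_j$, we get
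\[
h_\eps(Y_T)\le\Big(1+\frac1\Lambda\Big)\bE\sum_j\log i_j+\ell\log(1+\Lambda)+\frac12\Big[\log\det(2\pi B)+\bE|r_T|^2_{B^{-1}}+\eps\tr B^{-1}\Big].
\]
We combine this with \eqref{eq:sum}, \eqref{eq:C2} and \eqref{eq:grid}. Since $\Lambda\ge3$,
\[
\frac{\cJ(v)-\cR}{\theta}\le\frac\Lambda{2\ell}+\frac12+\ell\Big[\Big(1+\frac1\Lambda\Big)\log2+\log(1+\Lambda)\Big]\le\frac\Lambda{2\ell}+\frac12+3\ell\log\Lambda .
\]
The choice $\ell=\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil\le2\sqrt{\Lambda/\log\Lambda}$ proves (b).

\subsection{THE LIMIT OF LARGE TEAMS}

By Proposition~\ref{prop:convex}, the convex program of the team has value $k\cR$. So (a) gives $\cV_k\ge k\cR$. If $\eps>0$, the constant $\Lambda$ of the team is at most $k\Lambda$, and (b) gives
\[
0\le\frac{\cV_k}k-\cR\le7\theta\sqrt{\frac{\Lambda\log(k\Lambda)}{k}} .
\]
If $\eps=0$, we bound $\cV_k$ by its value at a positive resolution $\eps'$, let $k\to\infty$, and then let $\eps'\downarrow0$. This proves (c). \hfill$\blacksquare$

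\section{KERNEL CRITERION FOR LINEAR FEEDBACKS}\label{sec:crit}

Throughout this section, $Y_0$ is Gaussian.

\subsection{THE CLOSED-LOOP KERNEL}

We first record a test for minimality in the convex program.

\begin{prop}\label{prop:verif}
Let $\eps\ge0$. If $R\in\cA_\ell$ is stationary and $\Gamma\succeq0$ on all of $[0,T]$, then $\cC(R)=\cR$.
\end{prop}

\begin{proof}
Proposition~\ref{prop:dual} applies for every $\delta>0$, with $U_0$ of law $\cN(0,R(0)+\delta H(0))$. Letting $\delta\downarrow0$ in \eqref{eq:dual} gives $\cV\ge\cC(R)$. The hypotheses pass to $k$ copies of $R$, so $\cV_k\ge k\,\cC(R)$. Theorem~\ref{thm:main}(c) concludes.
\end{proof}

For $B\succ0$, set $R=B+\theta K$, and let $v^B=-\theta g^*R^{-1}Y$ be the associated linear feedback, with state $Y^B$. Write an arbitrary control as $v=-\theta g^*R^{-1}Y+u$. Every admissible $u$ is obtained in this way, and $d(R^{-1}Y)=R^{-1}(gu\,dt+\sigma\,dw)$. With $g_B:=BR^{-1}g$ and $\sigma_B:=BR^{-1}\sigma$, it follows that
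\begin{equation}\label{eq:closed}
Y_T=Y^B_T+\int_0^Tg_Bu\,dt,\qquad Y^B_T=BR(0)^{-1}Y_0+\int_0^T\sigma_B\,dw .
\end{equation}
It\^o's formula for $|Y|^2_{R^{-1}}$, together with \eqref{eq:hKL} and \eqref{eq:C2}, gives
\begin{equation}\label{eq:lin}
\cJ(v)=\cC(B+\theta K)+\frac12\bE\int_0^T|u|^2dt-\theta\KL\big(Y_T+\sqrt\eps\gamma\,|\,\cN(0,B)\big).
\end{equation}
In particular $\cJ(v^B)\le\cC(B+\theta K)$. Conversely, if $\eps>0$ and $Y_T$ is a centered Gaussian, the choice $B=\eps I+\Cov Y_T$ gives $\cJ(v)\ge\cC(B+\theta K)$. So for $\eps>0$, the best value of a linear feedback is the infimum of $\cC$ over the solutions of the Riccati \emph{equation}.

We call $B$ \emph{consistent} if $B=\eps I+\Cov Y^B_T$. In that case $\cJ(v^B)=\cC(B+\theta K)$. We define
\[
K_B(t):=\int_t^Tg_Bg_B^*\,ds,\qquad \Sigma_B(t):=\eps I+\int_t^T\sigma_B\sigma_B^*\,ds=\Cov\big(Y_T^B+\sqrt\eps\gamma\,\big|\,\cF_t\big).
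\]
The matrix $K_B$ is the kernel $K$ of the LQ problem whose terminal weight is $M_T+\theta C^*B^{-1}C$.

Since $\frac{d}{dt}R^{-1}=\theta R^{-1}gg^*R^{-1}$, formulas \eqref{eq:Gamma} and \eqref{eq:closed} give $B\Gamma(T)B=B-\Cov Y_T^B$. Therefore
\begin{equation}\label{eq:dict}
B\text{ is consistent}\iff\Gamma(T)=\eps B^{-2},\qquad\text{and then}\quad B\,\Gamma(t)B=\Sigma_B(t)-\theta K_B(t).
\end{equation}
For $\eps>0$ a consistent $B$ always exists, because $B\mapsto\cC(B+\theta K)$ attains its minimum by \eqref{eq:C2}.

\subsection{WHEN THE RICCATI EQUATION IS ENOUGH}

\begin{thm}\label{thm:crit}
Let $Y_0$ be Gaussian and $\eps>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The mean-field value is the limit of the team values: $\cV=\lim_k\cV_k/k$.
\item[(ii)] There is $B\succ0$ such that, for every $k$, it is optimal for each agent to apply $v^B$ to its own state.
\item[(iii)] There is a consistent $B$ such that
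\begin{equation}\label{eq:crit}
\theta K_B(t)\preceq\Sigma_B(t)\qquad\text{for all }t\in[0,T].
\end{equation}
\end{enumerate}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) also hold for $\eps=0$.
\end{thm}

\begin{proof}
Assume (iii). By \eqref{eq:dict} and Proposition~\ref{prop:verif}, $\cJ(v^B)=\cC(B+\theta K)=\cR$. If each agent applies $v^B$, the team pays $k\cR\le\cV_k$. This gives (ii). If (ii) holds, then $\cV_k=k\cJ(v^B)$ for all $k$, which gives (i).

Now assume (i), that is, $\cV=\cR$. Choose controls $v^\ell$ with $\cJ(v^\ell)\to\cR$. Apply the construction of Section~\ref{sec:lower} to $v^\ell$ on the grid of size $\ell$, and call $Y^\ell,U^\ell,\Delta^\ell$ the resulting processes. The relative entropy in \eqref{eq:deficit} vanishes, so
\[
\bE\int_0^T|\Delta^\ell|^2dt\to0 .
\]
By Proposition~\ref{prop:grid}, along a subsequence $R_\ell(0)-\theta K(0)$ converges to some $B\succ0$. The vector $U_0^\ell$ is a centered Gaussian whose covariance tends to $B+\theta K(0)$.

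By \eqref{eq:heat}, the law of $U^\ell_t$ nearly solves a backward heat equation. Precisely, $\chi_\ell(t)=\bE e^{\mathrm iz\cdot U^\ell_t}$ satisfies
\[
\Big|\dot\chi_\ell-\frac\theta2|g^*z|^2\chi_\ell\Big|\le|g^*z|\,\bE|\Delta^\ell_t| .
\]
Hence, for every $z$,
\[
\chi_\ell(T)\to e^{\theta|z|^2_{K(0)}/2}\,e^{-|z|^2_{B+\theta K(0)}/2}=e^{-|z|_B^2/2}.
\]
Similarly, $\frac{d}{dt}\bE|U^\ell_t|^2=-\theta\tr(gg^*)+2\bE[g\Delta^\ell_t\cdot U^\ell_t]$. Gronwall's lemma bounds $\bE|U_t^\ell|^2$ uniformly, and then $\bE|U^\ell_T|^2\to\tr B$.

Recall that $U^\ell_T=Y^\ell_T+\sqrt{\eps+c'/\ell}\,\gamma$. So the characteristic function of $Y^\ell_T$ tends to $\exp(-\frac12(B-\eps I)z\cdot z)$, which forces $B\succeq\eps I$. The second moments converge as well. Thus $Y^\ell_T$ tends to $\cN(0,B-\eps I)$ in the Wasserstein distance $W_2$. The joint convexity of $\KL$, applied to an optimal coupling, gives
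\[
\KL\big(Y_T^\ell+\sqrt\eps\gamma\,|\,\cN(0,B)\big)\le\frac1{2\eps}W_2^2\big(Y^\ell_T,\cN(0,B-\eps I)\big)\to0 .
\]
By \eqref{eq:lin}, $\cR=\lim\cJ(v^\ell)\ge\cC(B+\theta K)$. So $B+\theta K$ minimizes $\cC$ on every $\cA_\ell$, and \eqref{eq:KKT} holds on every grid. By continuity, $\Gamma\succeq0$ on $[0,T]$. Now \eqref{eq:dict} gives (iii).
\end{proof}

\begin{remark}[The mean-field limit]
When (iii) fails, large teams pay strictly less per agent than the mean-field value. This does not contradict the convergence theorems of mean-field control \citep{Lacker,Munoz}. They concern costs that are functions of the empirical measure, and the joint entropy is not of this form.
\end{remark}

\subsection{THE MEAN-FIELD PROBLEM ALONE}

By Theorem~\ref{thm:crit}, condition \eqref{eq:crit} makes a consistent feedback optimal for $k=1$. The converse holds up to a universal constant.

\begin{thm}\label{thm:e}
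Let $Y_0$ be Gaussian and $\eps>0$. Suppose that \eqref{eq:V} has an optimal control for which $Y_T$ is Gaussian. Then this control is $v^B$ for a consistent $B$, and
\[
\theta K_B(t)\preceq e\,\Sigma_B(t)\qquad\text{for all }t\in[0,T].
\]
\end{thm}

\begin{proof}
An optimal control $v$ is centered, since otherwise centering would lower its cost. Take $B=\eps I+\Cov Y_T$ in \eqref{eq:lin}. Then $\cJ(v)\ge\cJ(v^B)+\frac12\bE\int|u|^2dt$. So $u=0$, $v=v^B$, and $B$ is consistent.

Let $U=Y^B_T+\sqrt\eps\gamma$. By \eqref{eq:closed} and \eqref{eq:lin}, optimality means that, for every control $u$,
\begin{equation}\label{eq:gir}
\KL\Big(U+\int_0^Tg_Bu\,dt\ \Big|\ U\Big)\le\frac1{2\theta}\bE\int_0^T|u|^2dt .
\end{equation}
Let $f$ be a real function with $f,\nabla f,\nabla^2f$ bounded and continuous. Set
\[
\kappa(f):=\bE\int_0^T\big|g_B^*\,\bE[\nabla f(U)\,|\,\cF_t]\big|^2dt .
\]
This is the quadratic form of the adapted kernel of \citet[Section 5.4]{AB} for the closed loop. Take $u_t=\alpha\theta g_B^*\bE[\nabla f(U)|\cF_t]$ with $\alpha$ small. The right-hand side of \eqref{eq:gir} is $\frac12\alpha^2\theta\kappa(f)$. By the variational formula for $\KL$, the left-hand side is at least
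\[
\alpha\,\bE f\Big(U+\int_0^Tg_Bu\,dt\Big)-\log\bE e^{\alpha f(U)}=\alpha^2\theta\kappa(f)-\frac{\alpha^2}2\mathrm{Var}f(U)+O(\alpha^3).
\]
Hence $\theta\kappa(f)\le\mathrm{Var}f(U)$. Adding this inequality for $f(y)=\cos(z\cdot y)$ and $f(y)=\sin(z\cdot y)$ gives
\[
\theta\int_0^T|g_B^*z|^2\exp\big(-|z|^2_{\Sigma_B(s)}\big)ds\le1 .
\]
Since $\Sigma_B$ is nonincreasing, we get $\theta|z|^2_{K_B(t)}\le\exp|z|^2_{\Sigma_B(t)}$ for all $z$ and $t$. It remains to normalize $z$ by $|z|^2_{\Sigma_B(t)}=1$.
\end{proof}

\section{EXTENSION TO GENERAL INITIAL LAWS}\label{sec:ext}

The same method compares the final entropy with the initial one. For $0<\lambda<1$, let $\cR^\lambda$ be the infimum over $\cA$ of
\[
\cC^\lambda(R):=\frac\theta2\Big[(1-\lambda)\log\det(2\pi R(0))-\lambda p\log\lambda+\int_0^T\tr(R^{-1}D)dt+\eps\tr R(T)^{-1}\Big].
\]
If $\cC$ is computed with $S=\lambda R(0)$, then
\begin{equation}\label{eq:Clambda}
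\cC^\lambda(R)=\cC(R)-\frac{\lambda\theta}2\log\det(2\pi eS).
\end{equation}

\begin{thm}\label{thm:epi}
Let $\eps\ge0$ and $0<\lambda<1$. Consider $k$ copies of the dynamics in \eqref{eq:Y}, started from any square integrable $\cF_0$-measurable vector $Y_0\in\R^{kp}$ with finite entropy. Then every control satisfies
\[
\frac12\bE\int_0^T|v|^2dt+\theta h_\eps(Y_T)\ge\lambda\theta\,h(Y_0)+k\cR^\lambda .
\]
No constant larger than $\cR^\lambda$ has this property for all $k$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:convex} holds for $\cC^\lambda$ with the same proof, so we may take $k=1$. As in Section~\ref{sec:lower}, we may also take $\eps>0$.

Let $R\in\cA_\ell$ and $x=\tr B^{-1}$. Since $R\succeq B+\theta K$,
\[
\theta\int_0^T\tr(R^{-1}gg^*)dt\le p\log\big(1+\theta\|K(0)\|x\big),\qquad \log\det R(0)\ge-p\log x .
\]
On a sublevel set of $\cC^\lambda$, the term $\eps x$ therefore bounds $x$, and then $R(0)$ is bounded too. These bounds do not depend on $\ell$. So $\cC^\lambda$ has a minimizer $R$ on $\cA_\ell$, with $R$ and $R^{-1}$ bounded uniformly in $\ell$.

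The first-order conditions of this minimizer are \eqref{eq:KKT} for $S=\lambda R(0)$. As in Section~\ref{sec:lower}, Proposition~\ref{prop:dual} applies with $\delta=O(1/\ell)$, and $Z(0)\succeq(1-\lambda)R(0)$. The Shannon--Stam inequality states that
\[
h(\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi')\ge\lambda h(\xi)+(1-\lambda)h(\xi')
\]
for independent square integrable vectors $\xi,\xi'$ \citep[see][]{DCT}. Applied to $U_0=Y_0+\zeta_0$, it gives
\[
h(U_0)-\frac12\log\det(2\pi eR(0))\ge\lambda h(Y_0)-\frac\lambda2\log\det(2\pi eS).
\]
Insert this into \eqref{eq:dual}, use \eqref{eq:Clambda} and \eqref{eq:hcont}, and let $\ell\to\infty$. This proves the inequality.

For sharpness, fix $R\in\cA$ and start the agents independently from $\cN(0,\lambda R(0))$. By Theorem~\ref{thm:main}(c) and \eqref{eq:Clambda}, a constant valid for all $k$ is at most $\cC^\lambda(R)$.
\end{proof}

\begin{remark}[Gaussian kernels]
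When $\sigma=g$, $\eps=0$ and $\theta<1$, Theorem~\ref{thm:epi} is the entropic form of the sharp $L^{1/\theta}\to L^{1/(\lambda\theta)}$ bound for a Gaussian convolution, whose extremizers are Gaussian \citep{Lieb}. For general $\sigma$ and $g$, the proof shows that Gaussian initial laws still suffice to reach the constant as $k\to\infty$, by means of the quantizing controls of Section~\ref{sec:proof}.
\end{remark}

\subsection*{APPENDIX: EXPLICIT FORMS FOR A SCALAR OUTPUT}

Let $p=1$, $\eps>0$, and let $Y_0$ be Gaussian. The state $X$ may have any dimension. The criterion can then be read on the kernel $K$ itself, with no equation to solve. Put
\[
\varrho:=\max_{0\le t\le T}\ \frac{\theta K(t)}{\eps+\int_t^T|\sigma|^2ds}.
\]

\begin{prop}\label{prop:scalar}
If $\varrho\le1$, the properties of Theorem~\ref{thm:crit} hold for every initial variance $S$. If $\varrho>1$, they fail for all large $S$. If $\varrho>e$ and $S$ is large, no linear feedback is optimal for the mean-field problem.
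\end{prop}

\begin{proof}
Let $B$ be consistent. The function $\omega=B^2/(B+\theta K)^2$ is nondecreasing, with $\omega(T)=1$. Set $d(t)=\eps+\int_t^TD\,ds$. Integration by parts gives
\[
\Sigma_B(t)-\theta K_B(t)=\eps+\int_t^T\omega D\,ds=\omega(t)d(t)+\int_t^Td(s)\,\dot\omega(s)\,ds .
\]
If $\varrho\le1$, then $d\ge0$ and \eqref{eq:crit} holds.

By \eqref{eq:closed}, consistency implies $B\ge\eps$ and $(B+\theta K(0))^2\ge BS$. So all consistent $B$ tend to infinity with $S$. Then $\omega\to1$ uniformly, and $\max_t\theta K_B/\Sigma_B\to\varrho$. Theorems~\ref{thm:crit} and~\ref{thm:e} give the last two claims.
\end{proof}

When the properties of Theorem~\ref{thm:crit} fail, the best linear feedback of the team, even a centralized one, loses an amount proportional to $k$. Indeed, for a $k\times k$ matrix $B$, the team cost $\cC(B+\theta K)$ is a sum over the eigenvalues of $B$, and each term is at least $\cV>\cR$.

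\paragraph{A system with constant coefficients.} Take $dx=y\,dt+dw$ and $dy=V\,dt$, with $y_0=0$ and $x_0$ of law $\cN(0,S)$. Let the cost be $\frac12\bE\int_0^TV^2dt+\theta h_\eps(x_T)$. Then $g(t)=T-t$ and $\sigma=1$, so
\[
\varrho=\frac{\theta T^3}{3(\eps+T)} .
\]
All three regimes of Proposition~\ref{prop:scalar} occur as $T$ grows.

\paragraph{Deterministic dynamics.} Let $\sigma=0$ and $a=\theta K(0)$. Then $\Gamma$ is nondecreasing. By Proposition~\ref{prop:verif}, every stationary $R\in\cA_1$ is a minimizer. For $R\in\cA_1$,
\[
\Gamma(0)=\frac{R(0)-S}{R(0)^2},\qquad \Gamma(T)=\Gamma(0)+\frac{a}{B(B+a)} .
\]
A stationary point with $\Pi_0>0$ must have $R(0)=S$ and $B=a\eps/(a-\eps)$. It exists exactly when $S(a-\eps)>a^2$. A stationary point with $\Pi_0=0$ has $S\le B+a$ and $B(a-\eps)\le a\eps$, which forces $S(a-\eps)\le a^2$. Hence the properties of Theorem~\ref{thm:crit} hold if and only if $S(a-\eps)\le a^2$. Otherwise
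\[
\lim_{k\to\infty}\frac{\cV_k}k=\frac\theta2\Big[\log\frac{2\pi e\,S\eps}{a}+1-\frac\eps a\Big]<\cV .
\]
In this one-stage case, the control quantizes the initial state once and moves part of the way to the codeword, as in the scheme of \citet{Costa}.

\end{document}
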